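\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\widehat{\mathcal{R}}_S}
\newcommand{\sen}{\mathcal{D}_A}
\newcommand{\senS}{\widehat{\mathcal{D}}_A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\errsam}{\widehat{err}}
\DeclareMathOperator{\kl}{kl}

\title{Approximability and Generalisation via a Single Martingale}
\author{Claude}
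\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that is trained at full precision and deployed after compression needs a guarantee in both forms. Turner and Kab\'an obtained one by minimising the sample error of the compressed predictor plus its sensitivity to compression. Their proof rests on symmetrisation, contraction and three concentration bounds. In this paper we give a self-contained proof from one inequality about a single example and one martingale. Our findings are as follows.
1) When the sensitivity is known, their guarantee holds in full, with smaller constants, and needs no ghost sample, no separate contraction lemma and no union bound.
2) The same argument covers sensitivities estimated from unlabelled data, in every $p$-norm. It implies their stated bound when $1\le p\le2$ and the sensitivities are bounded by one.
3) Neither of these two conditions can simply be dropped: the stated bound then has counterexamples, and ours supplies a correction.
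\end{abstract}

\section{Introduction}

Quantisation, pruning and low-rank factorisation all replace a predictor $f$ from a large class $\Hil$ by an approximation $Af$ from a small class $\Hil_A$. This can help with generalisation as well as with memory. Bounds for compressed networks were given in \cite{Arora}, and were carried back to uncompressed networks in \cite{Suzuki}.

Turner and Kab\'an \cite{TK} treated the two predictors together, for an arbitrary class and an arbitrary operator $A$. Take a $\rho$-Lipschitz loss with values in $[0,1]$ and a sample $S$ of $m$ examples. Let the sensitivity $\sen(f)$ be the $L^p$ distance between $f$ and $Af$, and let $f_t^*$ be the best predictor of sensitivity below $t$. Their main result says that if $\hat f$ minimises $\errsam(Af)+\rho\sen(f)$, then with probability at least $1-\delta$
\begin{equation}\label{TK1}
\max\{\err(\hat f),\err(A\hat f)\}\le\inf_{t>0}\{\err(f_t^*)+2\rho t\}+2\rho\Rad(\Hil_A)+4\sqrt{\frac{\ln(8/\delta)}{2m}}
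\end{equation}
\cite[Proposition 2.6]{TK}. Only the empirical Rademacher complexity of the small class appears. In a second form of the result, the algorithm estimates the sensitivity from $m_u\ge m$ unlabelled points, with uniform error at most $\epsilon_u$ at confidence $1-\delta/2$. The bound is then stated as
\begin{equation}\label{TK2}
\max\{\err(\hat f),\err(A\hat f)\}\le\inf_{t>0}\{\err(f_t^*)+2\rho t\}+2\rho\Rad(\Hil_A)+(4+\rho)\sqrt{\frac{\ln(16/\delta)}{2m}}+\rho\epsilon_u
\end{equation}
\cite[Corollary 2.7]{TK}.\footnote{All numbering, and all comments on these statements, refer to the arXiv text \cite{TK}. We have not compared it with the journal version \cite{TKj}.}

The proof of \eqref{TK1} in \cite{TK} is brief because the work is done by the results it quotes. Written out, it has the following steps. McDiarmid's inequality replaces the largest generalisation gap by its mean. Symmetrisation with a ghost sample bounds that mean by the expected complexity of the loss class. McDiarmid's inequality, used again, returns to the empirical complexity. The contraction lemma, itself an induction over the sample, removes the loss. Hoeffding's inequality handles the comparator, and a union bound joins the three events.

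We show that one pass through the sample is enough. At each step we exchange one centred loss for one random sign, and we bound the cost of the exchange by a martingale difference.

\subsection{Contributions}
\begin{itemize}
\item Section \ref{sec:exchange} proves the exchange inequality (Lemma \ref{lem:exchange}) and sums it along the sample (Proposition \ref{prop:gap}). These two short proofs replace all the steps listed above.
\item Section \ref{sec:joint} deduces the main result (Theorem \ref{thm:main}). It gives \eqref{TK1} with $3\sqrt{\ln(1/\delta)/(2m)}$ as the last term, and its proof of that bound quotes no result from learning theory or concentration of measure. The theorem also covers estimated sensitivities under all the original assumptions. It implies \eqref{TK2} when $p\le2$ and $\|f-Af\|_\infty\le1$ on $\Hil$.
\item Section \ref{sec:sens} provides the scalar tail bound used for estimated sensitivities when $p>1$. It then shows that \eqref{TK2} is false in the generality in which it was stated (Proposition \ref{prop:counter}).
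\end{itemize}
Section \ref{sec:disc} applies the same argument to two other learning rules.

\subsection{Closest related work}
The framework and the algorithms are those of \cite{TK}. So is the reduction in Section \ref{sec:joint}, which compares $f$ with $Af$ by the Lipschitz property and then uses the minimality of $\hat f$. What we simplify is the probabilistic argument beneath it.

Up to constants, Proposition \ref{prop:gap} is the classical Rademacher bound \cite{Kol,BBL,BM} combined with contraction \cite{LT}, and we claim no novelty for its statement. Textbook and recent accounts prove such bounds in separate stages \cite{MRT,BSS,Jiao}. The most economical arrangement known to us applies McDiarmid's inequality just once, to the gap minus the empirical complexity of the loss class, an idea that goes back to \cite{Kol,BBL}. That still takes three arguments on the whole sample: concentration, symmetrisation and contraction. Here symmetrisation and contraction reduce to a lower and an upper bound on one function of one example. The sum that defines the martingale also performs the induction, and neither the expected complexity nor the complexity of the loss class is introduced.

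Two devices are borrowed. Writing an average over one sign as a supremum over pairs comes from the usual proof of the contraction lemma \cite{MZ,MRT}. Potentials that mix losses with Rademacher terms, and change one term at a time in the manner of Lindeberg, are used in online learning by Cesa-Bianchi and Shamir \cite{CBS} and by Rakhlin, Shamir and Sridharan \cite{RSS}. In those works the past carries the losses and the future carries the signs. We reverse these roles, so that the potential ends at the empirical complexity of the observed sample. We are not aware of an earlier proof arranged in this way.

\section{Generalisation through a single martingale}

\subsection{Notations and preliminaries}

Let $D$ be a distribution on $\X\times\Y$, with $\Y\subseteq\R$, and let $S=(z_1,\dots,z_m)$ consist of independent draws $z_i=(x_i,y_i)$ from $D$. Let $\Hil$ and $\Hil_A$ be non-empty classes of functions from $\X$ to $\Y$, and let $A\colon\Hil\to\Hil_A$ be any map. For a loss $l$, a function $g\colon\X\to\Y$ and $z=(x,y)$, write $l_g(z)\coloneqq l(g(x),y)$ and
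\[
\err(g)\coloneqq\E_{z\sim D}\,l_g(z),\qquad \errsam(g)\coloneqq\frac1m\sum_{i=1}^m l_g(z_i),\qquad \Delta(g)\coloneqq\err(g)-\errsam(g).
\]
With independent uniform signs $\sigma_1,\dots,\sigma_m\in\{-1,1\}$, independent of $S$, put
\[
\Rad(\G)\coloneqq\frac1m\E_\sigma\sup_{g\in\G}\sum_{i=1}^m\sigma_ig(x_i),\qquad r_m(\delta)\coloneqq\sqrt{\frac{\ln(1/\delta)}{2m}}.
\]
Throughout, $\delta\in(0,1)$. As is implicit in \cite{TK}, minimisers are taken to exist, and all functions, suprema and minimisers are taken to be measurable.

\begin{defn}[Sensitivity \cite{TK}]
Fix $p\in[1,\infty)$, and let $x'_1,\dots,x'_{m_u}$ be i.i.d.\ from the marginal of $D$ on $\X$. These points may overlap with those of $S$. Set
\[
\sen(f)\coloneqq\big(\E_x|f(x)-Af(x)|^p\big)^{1/p},\qquad
\senS(f)\coloneqq\Big(\frac1{m_u}\sum_{j=1}^{m_u}|f(x_j')-Af(x_j')|^p\Big)^{1/p}.
\]
Let $\Hil_t\coloneqq\{f\in\Hil:\sen(f)<t\}$, and let $f_t^*$ minimise $\err$ over $\Hil_t$. Values of $t$ with $\Hil_t=\emptyset$ are ignored.
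\end{defn}

We use the two assumptions of \cite{TK}, with their strict inequalities relaxed.

\begin{ass}\label{ass:loss}
For all $u,v,y\in\Y$ we have $0\le l(u,y)\le1$ and $|l(u,y)-l(v,y)|\le\rho|u-v|$.
\end{ass}

\begin{ass}\label{ass:C}
There is $C>0$ with $\|f-Af\|_\infty\le C$ for all $f\in\Hil$.
\end{ass}

Let $\E_k$ denote averaging over all the signs and over $z_{k+1},\dots,z_m$, with $z_1,\dots,z_k$ held fixed. We need the Azuma--Hoeffding inequality \cite{Hoeffding,Azuma} in the following form, and we include its standard proof.

\begin{lem}\label{lem:azuma}
Let $F_1,\dots,F_m$ be bounded functions of $(S,\sigma)$, where $F_k$ changes by at most $c$ when $z_k$ alone is changed. With probability at least $1-\delta$,
\[
\sum_{k=1}^m(\E_k-\E_{k-1})F_k\le cm\,r_m(\delta).
\]
\end{lem}

\begin{proof}
Given $z_1,\dots,z_{k-1}$, the $k$-th term $d_k$ has mean zero and lies in an interval of length $c$. The function $\psi(\lambda)=\ln\E_{k-1}e^{\lambda d_k}$ has $\psi(0)=\psi'(0)=0$, and $\psi''\le c^2/4$ since $\psi''$ is the variance of a distribution on that interval. Hence $\psi(\lambda)\le\lambda^2c^2/8$, and so $\E e^{\lambda\sum_kd_k}\le e^{m\lambda^2c^2/8}$. Apply Markov's inequality with $\lambda=4r_m(\delta)/c$.
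\end{proof}

\subsection{Exchanging one example for one sign}\label{sec:exchange}

Fix a non-empty class $\G$ of functions from $\X$ to $\Y$, over which all suprema in this subsection are taken. Write $\xi_g(z)\coloneqq\err(g)-l_g(z)$ for the centred loss. The key lemma places a function with values in $[0,1]$ between the effect of one centred loss and the effect of one sign.

\begin{lem}[Exchange inequality]\label{lem:exchange}
For a bounded function $a\colon\G\to\R$, define $w_a$ by
\begin{equation}\label{w}
\sup a+w_a(z)=\sup_{g,h}\Big\{\frac{a(g)+a(h)}2+l_h(z)-l_g(z)\Big\}.
\end{equation}
Then $0\le w_a\le1$, and with $\sigma$ a uniform sign,
\begin{align}
\sup a+\E_zw_a(z)&\ge\E_z\sup_g\{a(g)+\xi_g(z)\},\label{lower}\\
\sup a+w_a(z)&\le\E_\sigma\sup_g\{a(g)+2\rho\sigma g(x)\}\quad\text{for every }z=(x,y).\label{upper}
\end{align}
\end{lem}

\begin{proof}
Taking $g=h$ gives $w_a\ge0$, and $l_h-l_g\le1$ gives $w_a\le1$.

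The supremum in \eqref{w} is a supremum over $h$ plus a supremum over $g$. The mean of the first, $M=\E_z\sup_h\{a(h)/2+l_h(z)\}$, is at least $a(g)/2+\err(g)$ for every $g$. The left side of \eqref{lower} equals $\E_z\sup_g\{M+a(g)/2-l_g(z)\}$, so \eqref{lower} follows.

For \eqref{upper}, bound $l_h(z)-l_g(z)$ in \eqref{w} by $\rho|h(x)-g(x)|$. Since $g$ and $h$ can be swapped, removing the absolute value does not alter the supremum. What remains is
\[
\tfrac12\sup_h\{a(h)+2\rho h(x)\}+\tfrac12\sup_g\{a(g)-2\rho g(x)\}.\qedhere
\]
\end{proof}

We now make this exchange at each example in turn.

\begin{prop}\label{prop:gap}
Fix $g_0\in\G$. With probability at least $1-\delta$,
\[
\sup_g\Delta(g)-\Delta(g_0)\le2\rho\Rad(\G)+3r_m(\delta).
\]
\end{prop}

\begin{proof}
Let $Z\coloneqq m(\sup_g\Delta(g)-\Delta(g_0))$, and for $0\le k\le m$ let
\[
V_k\coloneqq\E_k\sup_g\Big\{2\rho\sum_{i\le k}\sigma_ig(x_i)+\sum_{i>k}\xi_g(z_i)\Big\}.
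\]
Then $V_0=\E Z$, because $\E\Delta(g_0)=0$, and $V_m=2\rho m\Rad(\G)$. For $k\ge1$, let $a_k(g)$ be the expression in braces without its $k$-th term. Put $W_k\coloneqq w_{a_k}(z_k)$, or $W_k\coloneqq0$ if $a_k$ is unbounded.

A sample with $\Rad(\G)=\infty$ satisfies the claim. On any other sample $\G$ is bounded at each $x_i$, so each $a_k$ is bounded. Since $a_k$ involves neither $z_k$ nor $\sigma_k$, averaging \eqref{lower} and \eqref{upper} gives
\[
V_{k-1}\le\E_{k-1}\sup a_k+\E_{k-1}W_k,\qquad V_k\ge\E_k\sup a_k+\E_kW_k,
\]
and the two averages of $\sup a_k$ are equal. Thus $V_k-V_{k-1}\ge(\E_k-\E_{k-1})W_k$, and
\[
Z-2\rho m\Rad(\G)=(Z-\E Z)-(V_m-V_0)\le\sum_{k=1}^m(\E_k-\E_{k-1})(Z-W_k).
\]
Changing $z_k$ moves $Z$ by at most $2$ and $W_k$ by at most $1$. Apply Lemma \ref{lem:azuma} with $c=3$.
\end{proof}

\subsection{A joint guarantee for the predictor and its approximation}\label{sec:joint}

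Define $J(f)\coloneqq\err(Af)+\rho\sen(f)$ and $J^*\coloneqq\inf_{f\in\Hil}J(f)$. By Assumption \ref{ass:loss} and Jensen's inequality,
\begin{equation}\label{lip}
|\err(f)-\err(Af)|\le\rho\,\E_x|f(x)-Af(x)|\le\rho\sen(f).
\end{equation}
It follows that
\begin{equation}\label{sandwich}
\max\{\err(f),\err(Af)\}\le J(f)\qquad\text{and}\qquad J^*\le\inf_{t>0}\{\err(f_t^*)+2\rho t\}.
\end{equation}
Hence one bound on $J(\hat f)-J^*$ serves both predictors and all thresholds $t$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:loss} and \ref{ass:C} hold, and let $p\in[1,\infty)$.
\begin{enumerate}
\item[(i)] If $\hat f$ minimises $\errsam(Af)+\rho\sen(f)$ over $\Hil$, then with probability at least $1-\delta$,
\[
J(\hat f)\le J^*+2\rho\Rad(\Hil_A)+3r_m(\delta).
\]
\item[(ii)] Suppose that $\sup_{f\in\Hil}|\sen(f)-\senS(f)|\le\epsilon_u$ with probability at least $1-\delta/2$, and put $\eta\coloneqq C\,r_{m_u}(\delta/4)^{\min\{1,2/p\}}$. If $\hat f$ minimises $\errsam(Af)+\rho\senS(f)$ over $\Hil$, then with probability at least $1-\delta$,
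\[
J(\hat f)\le J^*+2\rho\Rad(\Hil_A)+3r_m(\delta/4)+\rho\epsilon_u+\rho\min\{\epsilon_u,\eta\}.
\]
\end{enumerate}
\end{thm}

By \eqref{sandwich}, part (i) implies \eqref{TK1}. Part (ii) implies \eqref{TK2} whenever $\min\{\epsilon_u,\eta\}\le r_m(\delta/16)$. This is the case if $p\le2$ and $m_u\ge C^2m$, and in particular if $p\le2$, $C\le1$ and $m_u\ge m$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P$ stand for $\sen$ in (i) and for $\senS$ in (ii), and fix $f\in\Hil$. The minimality of $\hat f$ gives
\[
J(\hat f)-J(f)\le\big[\Delta(A\hat f)-\Delta(Af)\big]+\rho\big[\sen(\hat f)-P(\hat f)\big]+\rho\big[P(f)-\sen(f)\big].
\]
Proposition \ref{prop:gap}, with $\G=\Hil_A$ and $g_0=Af$, bounds the first bracket. In (i) the other two vanish.

In (ii), use that proposition with $\delta/4$ in place of $\delta$. Outside an event of probability at most $\delta/2$, the other two brackets are both at most $\epsilon_u$. The last concerns one fixed function, so it is also at most $\eta$ outside an event of probability at most $\delta/4$. For $p=1$ this is Lemma \ref{lem:azuma} on the unlabelled sample, with $F_k=|f(x'_k)-Af(x'_k)|$ and $c=C$. For $p>1$ it is Lemma \ref{lem:p} below. The three failure probabilities add up to $\delta$.

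This proves each claim with $J(f)$ in place of $J^*$. Along a sequence with $J(f_n)\downarrow J^*$, the events on which these claims fail are increasing, so their union also has probability at most $\delta$.
\end{proof}

\section{The cost of estimating the sensitivity}\label{sec:sens}

This section concerns only the second form of the result. We extend the estimate for a fixed function to $p>1$, and then show that some dependence on $p$ and $C$ is necessary.

\subsection{One predictor in a general norm}

We use the Chernoff--Hoeffding bound \cite[Theorem 1]{Hoeffding}. It says that, for $0<v<u<1$, the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $v$ is at least $u$ with probability at most $e^{-n\kl(u,v)}$, where
\[
\kl(u,v)\coloneqq u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}=\int_v^u\frac{u-q}{q(1-q)}\,dq.
\]
For Bernoulli variables, the case $p=2$ of the next lemma is due to Okamoto \cite{Okamoto}.

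\begin{lem}\label{lem:p}
For fixed $f\in\Hil$, with probability at least $1-\delta$,
\[
\senS(f)\le\sen(f)+C\,r_{m_u}(\delta)^{\min\{1,2/p\}}.
\]
\end{lem}

\begin{proof}
Let $U\coloneqq|f-Af|/C\in[0,1]$, and first take $p\le2$. Put $b\coloneqq(\E U^p)^{1/p}$ and $\beta\coloneqq b+r_{m_u}(\delta)$. The claim is trivial if $b=0$ or $\beta\ge1$, so assume otherwise. For $0<s<1$, the concavity of $s^{2-p}$ gives
\[
s^{2-p}-s^2\le(p-1)+(2-p)s-s^2\le(p-1)+(2-p)^2/4=p^2/4.
\]
Substituting $q=s^p$ and using $\beta^p-s^p\ge ps^{p-1}(\beta-s)$, we obtain
\[
\kl(\beta^p,b^p)=\int_b^\beta\frac{p(\beta^p-s^p)}{s(1-s^p)}\,ds\ge\int_b^\beta\frac{p^2(\beta-s)}{s^{2-p}-s^2}\,ds\ge2(\beta-b)^2=\frac{\ln(1/\delta)}{m_u}.
\]
So the sample mean of $U^p$ exceeds $\beta^p$ with probability at most $\delta$, which is the claim.

For $p>2$, the same argument with exponent $2$, applied to $U^{p/2}$, gives $(\senS(f)/C)^{p/2}\le(\sen(f)/C)^{p/2}+r_{m_u}(\delta)$. Now use the subadditivity of $s\mapsto s^{2/p}$.
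\end{proof}

\subsection{A counterexample to the unrestricted bound}

The estimate $\senS$ can err twice, by favouring a poor predictor and by penalising a good one. The bound \eqref{TK2} allows $\rho\epsilon_u$ for the first error, but only a term of order $m^{-1/2}$, free of $C$ and $p$, for the second.

\begin{prop}\label{prop:counter}
For every $p\ge1$ there is a problem that meets the hypotheses of Theorem \ref{thm:main}(ii), with $m_u=m$, on which \eqref{TK2} fails with probability greater than $\delta$. For every $p>2$ there is such a problem with $C=1$.
\end{prop}

\begin{proof}
Let $x$ be uniform on $[0,1]$, let $\Y=\R$, and let all labels be $0$. Take $l(u,y)=\min\{1,|u-y|\}$, $\rho=1$ and $\Hil_A=\{0\}$. Then $\Rad(\Hil_A)=0$, and $\hat f$ minimises $\senS$. Put $\lambda=8^{-p}$ and $\delta=\lambda^2$. Take $m\ge2^p$ and $K>0$ with $\epsilon\coloneqq Km^{-1/p}\le1/2$. Let $\Hil$ consist of
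\[
f_0=K\mathbf 1_{[0,\lambda/m]}\qquad\text{and}\qquad f_T=\tfrac74\epsilon-\epsilon\mathbf 1_T\quad\text{for }T\subset[0,1],\ |T|\le m.
\]
Assumption \ref{ass:C} holds for any $C\ge K$. If $N$ is the number of unlabelled points in $[0,\lambda/m]$, then
\[
\sen(f_0)=\tfrac18\epsilon,\qquad\senS(f_0)=N^{1/p}\epsilon,\qquad\sen(f_T)=\err(f_T)=\tfrac74\epsilon,\qquad\tfrac34\epsilon\le\senS(f_T)\le\tfrac74\epsilon.
\]
All the estimates are within $\epsilon$ of the truth when $N\le1$, and $\Prob(N\ge2)\le\binom m2(\lambda/m)^2\le\delta/2$. So we may take $\epsilon_u=\epsilon$.

The event $N\ge1$ has probability at least $1-e^{-\lambda}\ge\lambda/2>\delta$. On it $\senS(f_0)\ge\epsilon$, whereas $\senS(f_T)=\frac34\epsilon$ when $T$ is the unlabelled sample. Hence $\hat f\ne f_0$ and $\err(\hat f)=\frac74\epsilon$. Since $\err(f_0)\le\sen(f_0)=\epsilon/8$, the right side of \eqref{TK2} is at most $\frac{11}8\epsilon+5r_m(\delta/16)$. The bound therefore fails once
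\[
\tfrac38\epsilon>5r_m(\delta/16).
\]
This holds for large $m$ if $K=m^{1/p}/2$. When $p>2$, it also holds for large $m$ if $K=1/2$.
\end{proof}

The violation is strict, so it persists when the loss is multiplied by a constant just below one. It is therefore not caused by our relaxing the strict inequalities in the assumptions.

\section{Discussion and extensions}\label{sec:disc}

\subsection{A fixed sensitivity threshold}
Let $\hat f_t$ minimise $\errsam(Af)$ over $\Hil_t$, and let $g_t^*$ minimise $\err$ over $A\Hil_t$. Proposition \ref{prop:gap} with $g_0=g_t^*$ gives, with probability at least $1-\delta$,
\[
\err(A\hat f_t)\le\err(g_t^*)+2\rho\Rad(\Hil_A)+3r_m(\delta).
\]
By \eqref{lip} we have $\err(g_t^*)\le\err(Af_t^*)\le\err(f_t^*)+\rho t$ and $\err(\hat f_t)\le\err(A\hat f_t)+\rho t$. So all three bounds of \cite[Proposition 2.5]{TK} hold on this one event, with $3r_m(\delta)$ in place of $4r_m(\delta/9)$.

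\subsection{Uniform bounds and structural risk minimisation}
If $\Delta(g_0)$ is left out of $Z$ in the proof of Proposition \ref{prop:gap}, we may take $c=2$. This gives $\sup_{g\in\G}\Delta(g)\le2\rho\Rad(\G)+2r_m(\delta)$ with probability at least $1-\delta$.

Now let the unlabelled sample be independent of $S$, as in the semi-supervised model of \cite{BB}, and let $\epsilon_u$ be as in Theorem \ref{thm:main}(ii). Fix thresholds $t_k$ and weights $\pi_k>0$ with $\sum_k\pi_k\le1$, and put $\G_k\coloneqq\{f\in\Hil:\senS(f)\le t_k+\epsilon_u\}$. Condition on the unlabelled sample, and apply the last bound to each non-empty $\G_k$ with failure probability $\pi_k\delta/4$. With probability at least $1-\delta/4$,
\[
\err(f)\le\errsam(f)+2\rho\Rad(\G_k)+2r_m(\pi_k)+2r_m(\delta/4)\qquad\text{for all $k$ and all }f\in\G_k.
\]
This implies the uniform bound in \cite[Proposition 2.4]{TK}. With probability at least $1-\delta/2$ every $f_{t_k}^*$ lies in $\G_k$. By Lemma \ref{lem:azuma}, with probability at least $1-\delta/4$ every $k$ has $-\Delta(f_{t_k}^*)\le r_m(\pi_k\delta/4)$. Hence, if $\hat f$ is found by minimising the displayed bound jointly in $k$ and $f$, then with probability at least $1-\delta$,
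\[
\err(\hat f)\le\inf_k\big\{\err(f_{t_k}^*)+2\rho\Rad(\G_k)+3r_m(\pi_k)\big\}+3r_m(\delta/4).
\]
This gives the oracle inequality of that proposition for a slightly different rule: the rule in \cite{TK} uses the penalty $3r_m(\pi_k)$ and the least $k$ with $f\in\G_k$.

\section{Conclusions}
The joint guarantee of Turner and Kab\'an follows from one exchange inequality, summed along the sample. With known sensitivity this proves their result in full, with smaller constants. With estimated sensitivity it proves their bound for $p\le2$ and $C\le1$, and a corrected bound for all $p$ and $C$, a range over which the original statement does not hold. We have not tried to make the constants optimal.

\end{document}
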